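# Expansion and Strong Augmentation Suffice for Efficient Learning from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Shen, Chen and Ma explained self-training through an expansion assumption: small subsets of a class have large neighborhoods. Their guarantees also need a small neural network that separates the classes with large margin, and a way to minimize a non-convex objective. This work determines, up to logarithmic factors, the augmentation strength at which both requirements can be removed.

Consider arbitrary classes in $\mathbb R^d$ that expand at radius $r$ and remain distinguishable under Gaussian noise of standard deviation $\sigma$ per coordinate. When $\sigma\ge r\cdot\mathrm{polylog}(d)$, we give a consistency-training algorithm that recovers the classes from unlabeled data with $d^{O(1+\log d/\log(\sigma/r))}$ samples and time. This is always quasi-polynomial, and it is polynomial when $\sigma/r\ge d^{\Omega(1)}$. The exponent is optimal up to a constant factor, even with labels and unlimited computation. When $\sigma$ is a small multiple of $r/\sqrt{\log d}$, every learner needs $\exp(\Omega(d/\log d))$ samples. The analysis rests on a structural theorem: any two expanding distributions with equal low-order moments become close in total variation after augmentation.

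## 1 Introduction

Many successful methods for learning with unlabeled data train a model to make the same prediction on different augmentations of an input. Wei et al. (2021) gave a general explanation for this success. They assume that each class distribution $P_i$ *expands*:

$$P_i(\text{points within distance } r \text{ of } S)\ \ge\ c\,P_i(S)\qquad\text{whenever } P_i(S)\le 1/2,$$

for some $c>1$. A classifier that is locally consistent is then nearly constant on each class. If the classes are also separated, the most consistent non-degenerate classifier recovers them.

This is a statement about the population, and two gaps separate it from a learning algorithm. The first is statistical. To avoid a sample size exponential in $d$, one assumes that a small network separates the classes with large margin. The second is computational. One has to find such a network by minimizing a non-convex objective. It is natural to ask whether the geometry of the data can close both gaps by itself.

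This paper shows that it can, provided that the labels survive strong enough augmentation. We augment $x$ to $\tilde x=x+\sigma Z$, where $Z$ is standard Gaussian, and assume that any two augmented classes have total variation distance at least $1/2$. We assume nothing about the test that distinguishes them. For a constant expansion factor, and class weights and target error at least $1/\mathrm{poly}(d)$, the worst-case cost of learning is governed by $\sigma/r$:

| Augmentation strength $\sigma/r$ | Samples and time |
|---|---|
| at least $d^{\Omega(1)}$ | $\mathrm{poly}(d)$ |
| between $C\log^5 d$ and $d^{1/25}$ | $d^{\Theta(\log d/\log(\sigma/r))}$ |
| at most $1/(C\sqrt{\log d})$ | at least $\exp(\Omega(d/\log d))$ |

The upper bounds use no labels. The lower bounds hold for computationally unbounded learners that see every label. In the middle regime, therefore, neither labels nor computation improve the exponent by more than a constant factor.

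Our algorithm repeatedly minimizes a normalized consistency loss,

$$\frac{\mathbb E\,(f(\tilde x)-f(\tilde x'))^2}{2\,\mathrm{Var}\,f(\tilde x)},\tag{1.1}$$

where $\tilde x,\tilde x'$ are two augmentations of one example. We minimize over polynomials $f$ of low degree, so this is an eigenvalue problem. Thresholding $f$ gives pseudolabels. These are smoothed over augmentations and used to choose the training data for later rounds.

The main difficulty is to show that low-degree polynomials can see the class structure. Arbitrary distributions can share many moments and still be easy to distinguish after noise is added. We prove that expansion rules this out. For every expanding distribution, the Bayes-optimal denoiser at a large enough noise level is close to a polynomial of logarithmic degree. That polynomial depends only on low-order moments, and the denoisers determine the augmented distribution. So classes that remain distinguishable must differ in their low-order moments. A robust form of this argument gives a polynomial with small loss (1.1).

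To our knowledge, these are the first bounds on sample size or running time for unsupervised learning under expansion that avoid the curse of dimensionality without a hypothesis class, a parametric model, or separated means.

Our contributions are: 1) a structure theory showing that augmented expanding distributions are determined by their low-order moments, 2) an algorithm with end-to-end guarantees for unsupervised learning, semi-supervised learning and domain adaptation, and 3) lower bounds showing that its exponent is optimal and that its separation assumption is necessary up to logarithmic factors.

### 1.1 Additional related work

Expansion was used to analyze co-training by Balcan et al. (2004). After Wei et al. (2021), it was applied to subpopulation shift (Cai et al., 2021), contrastive learning (HaoChen et al., 2021) and weak-to-strong generalization (Lang et al., 2024). These analyses take as given a suitable hypothesis class and a minimizer within it. The loss (1.1) is the Rayleigh quotient of the augmentation graph of HaoChen et al. Saunshi et al. (2022) show that analyses which ignore the hypothesis class can be vacuous. Frei et al. (2022) prove efficient convergence of self-training for linear classifiers.

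The closest algorithmic work is that of Kothari and Steinhardt (2017). They cluster mixtures of arbitrary distributions that satisfy a Poincaré inequality and have separated *means*. See also Hopkins and Li (2018) and Diakonikolas et al. (2018), and, for translates of a known distribution, Li and Liu (2022) and Diakonikolas and Kane (2024). When the means are separated, these results are quantitatively stronger than ours, and some tolerate outliers. They do not apply to classes with equal means.

Fathi (2018) used higher-order Stein kernels to show that a Poincaré distribution with *Gaussian* low-order moments becomes close to Gaussian under noise. Theorem 3.7 allows both distributions to be arbitrary. Hsieh et al. (2026) derive closeness in total variation from closeness of low-order moments for noisy permutation-invariant Boolean vectors. Gatmiry et al. (2024) and Chen et al. (2024) approximate the denoisers of Gaussian mixtures by piecewise polynomials. Low-degree approximation theorems are also known from localization schemes (Chandrasekaran et al., 2026), and under strong log-concavity, as announced by Bizeul and Klartag (see arXiv:2612.44755). We assume only a spectral gap, and in exchange we approximate only conditional expectations given a strongly augmented input.

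Several of our tools are borrowed. Appell polynomials and the iterated Poincaré inequality are used as in Adamczak and Wolff (2015), Kothari and Steinhardt (2017) and Li and Liu (2022). The passage from vertex expansion to a variance bound follows Bobkov et al. (2000). Smoothing a classifier to make it Lipschitz is randomized smoothing (Cohen et al., 2019). Splitting data with a polynomial of large variance is in the spirit of Diakonikolas et al. (2018).

## 2 Preliminaries and notations

A labeled example $(x,y)\in\mathbb R^d\times[K]$ has $\Pr[y=i]=w_i$, and $x\sim P_i$ given $y=i$. We assume $K\ge2$ and $w_i\ge w$. The learner sees i.i.d. samples from $P=\sum_i w_iP_i$. The supports of the classes may overlap. For a classifier $G$, let $\mathrm{Err}(G)=\Pr[G(x)\ne y]$, and let $\mathrm{Err}_{\rm unsup}(G)$ be its minimum over permutations of the output labels. Running time counts real arithmetic operations and random draws.

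We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma_s=\mathcal N(0,sI_d)$, and $Z$ for a standard Gaussian vector independent of everything else. Let $H_s\phi(x)=\mathbb E\,\phi(x+\sqrt s Z)$. The symbols $C,c_0$ denote positive absolute constants that may change between occurrences.

A distribution $\mu$ is **$b$-Poincaré** if $\mathrm{Var}_\mu f\le b\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$. By truncation it suffices to check bounded $f$. By mollification the inequality extends to locally Lipschitz $f$, with $|\nabla f|$ read as the local Lipschitz constant. We use three standard facts (see Bakry et al., 2014).

**(F1)** The Gaussian $\gamma_s$ is $s$-Poincaré. Poincaré constants add under convolution. An $L$-Lipschitz map multiplies the constant by at most $L^2$. Reweighting by a function with values in $[a,a']$ multiplies it by at most $a'/a$.

**(F2)** If $\mu$ is 1-Poincaré and $F$ is 1-Lipschitz, then $\mathbb E_\mu e^{F-\mathbb E_\mu F}\le3$ (Bobkov and Ledoux, 1997). In particular, all moments of $\mu$ are finite.

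**(F3)** Under $\mathcal N(x,sI)$, the degree-$j$ Hermite component of a square-integrable $\phi$ has squared norm $s^j|\nabla^jH_s\phi(x)|^2/j!$. Hence $s|\nabla H_s\phi(x)|^2\le\mathrm{Var}\,\phi(x+\sqrt sZ)$. If $0\le\phi\le1$, then $H_s\phi$ is $s^{-1/2}$-Lipschitz.

## 3 Expansion and efficient unsupervised learning

We first state our assumptions. We then show that they force a consistent low-degree polynomial to exist (Theorem 3.8), and turn this into an algorithm (Theorem 3.9).

### 3.1 Expansion and separation

Let $\mathcal N_r(S)$ be the union of the closed balls of radius $r$ centered in $S$.

**Assumption 3.1 (Expansion).** There are $r>0$ and $c\in(1,2]$ such that $P_i(\mathcal N_r(S))\ge cP_i(S)$ for every $i$ and every Borel set $S$ with $P_i(S)\le1/2$.

This is the $(1/2,c)$-expansion of Wei et al., with balls of radius $r/2$ as transformation sets.

**Assumption 3.2 (Separation under augmentation).** For all $i\ne j$, we have $\mathrm{TV}(P_i*\gamma_{\sigma^2},P_j*\gamma_{\sigma^2})\ge1/2$.

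Define the *expansion length* $\ell$ and the *augmentation ratio* $\lambda$ by

$$\ell=\frac{5r}{c-1},\qquad \lambda=\frac{\sigma}{\ell}.$$

Assumption 3.2 differs from the separation assumption of Wei et al. They ask that labels survive worst-case perturbations of norm about $r$. We ask that labels partly survive random perturbations, which have the much larger norm $\sigma\sqrt d$. Theorem 5.2 shows that a change of this kind is unavoidable once the hypothesis class is dropped.

Up to a small amount of smoothing, expansion is equivalent to a Poincaré inequality.

**Lemma 3.3.** (a) Under Assumption 3.1, each $P_i*\gamma_{r^2}$ is $\ell^2$-Poincaré. (b) Every $b$-Poincaré distribution expands with $r=3\sqrt b$ and $c=3/2$, so that $\ell=30\sqrt b$.

**Example 3.4 (Mixture of manifolds).** Let each $P_i$ be the image of a standard Gaussian under a $\kappa$-Lipschitz generator. By (F1) and Lemma 3.3, Assumption 3.1 holds with $\ell=30\kappa$. The generators can be unknown, non-invertible, and of any depth, size and latent dimension.

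**Example 3.5 (Ways to be separated).** Suppose $\sigma\ge\ell$. If the class means are $9\sigma$ apart, Assumption 3.2 follows from Chebyshev's inequality. It can also hold when the means and covariances coincide. Take $P_1=\alpha^{\otimes d}$ and $P_2=\beta^{\otimes d}$, where $\alpha,\beta$ are fixed Poincaré distributions on $\mathbb R$ whose moments first differ at order $k$. For $\sigma\ge1$, the Hermite statistic $\sum_a\mathrm{He}_k(\tilde x_a/\sigma)$ has variance $O(d)$ in both classes, and its means differ by $\Theta(d/\sigma^k)$. So Assumption 3.2 holds with $\sigma=\Theta(d^{1/(2k)})$, also after an unknown rotation of the data.

### 3.2 Population guarantees for low-degree polynomials

Our first result says that every Bayes-optimal regression from a strongly augmented input is nearly a polynomial. The bound does not depend on the dimension.

**Theorem 3.6.** Let $\mu$ be 1-Poincaré, $m\ge1$ an integer, and $s\ge4m$. Let $X\sim\mu$ and $\tilde X=X+\sqrt sZ$. For every $g\in L^2(\mu)$ there is a polynomial $p$ of degree less than $m$ with

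$$\mathbb E\big(\mathbb E[g(X)\mid\tilde X]-p(\tilde X)\big)^2\ \le\ (4m/s)^m\,\mathrm{Var}_\mu\, g .$$

Applying this to the coordinates of $X$ shows that moments determine the augmented distribution.

**Theorem 3.7.** Let $\mu_1,\mu_2$ be $b$-Poincaré distributions on $\mathbb R^d$ with the same moments up to degree $2m$. For every $u\ge4mb$,

$$\mathrm{TV}(\mu_1*\gamma_u,\ \mu_2*\gamma_u)^2\ \le\ d\,(4mb/u)^m .$$

A small difference in moments would not suffice for clustering. We need a polynomial whose variance over the whole mixture is much larger than its mean squared gradient. The next theorem provides one, whatever the other components of the mixture are.

**Theorem 3.8.** Let $M\ge2$ be even. Let $Q_1,Q_2$ be $B^2$-Poincaré, and let $Q$ be a distribution with finite moments such that $Q\ge\omega Q_1$ and $Q\ge\omega Q_2$. Suppose that $\mathrm{TV}(Q_1*\gamma_u,Q_2*\gamma_u)\ge1/4$ for some $u$ with

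$$\sqrt u\ \ge\ 5000\,M^{5/2}(d/\omega)^{1/M}B .$$

Then some polynomial $f$ of degree at most $M$ satisfies $\mathrm{Var}_Qf>B^2\,\mathbb E_Q|\nabla f|^2$.

Lemma 3.3 and these three theorems are proved in Appendix A.

### 3.3 Finite sample and running time guarantees

The following is our main result. The algorithm is given $r,c,\sigma,w$, but not $K$.

**Theorem 3.9.** Suppose that Assumptions 3.1 and 3.2 hold. Let $\varepsilon,\delta\in(0,1/2]$ and $N=d/(w\varepsilon\delta)$, and suppose that $\lambda\ge C\log^5N$. Then Algorithm 1 uses at most

$$N^{C(1+\log N/\log\lambda)}$$

unlabeled samples and time. With probability at least $1-\delta$, it outputs a classifier $G$ with $\mathrm{Err}_{\rm unsup}(G)\le\varepsilon$. The classifier can be evaluated within the same time bound.

To describe the algorithm, rescale so that $\ell=1$, and add independent $\gamma_{r^2}$ noise to every unlabeled example. We then have samples from $\mu=\sum_iw_i\mu_i$, where $\mu_i=P_i*\gamma_{r^2}$ is 1-Poincaré. After increasing $N$ by a constant factor, we may assume that it is an integer larger than any given absolute constant. Set

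$$M=2\Big\lceil \frac{500\log N}{\log\lambda}\Big\rceil,\qquad \tau=500M\log N,\qquad R=10\log N,\qquad n=N^{35M}.$$

We have not optimized these constants. Draw standard Gaussian vectors $z_1,\dots,z_n$ once. A finite set $\mathcal F$ of polynomials defines *smoothed pseudolabels* and a distance:

$$\hat\psi_{f,\theta}(x)=\frac\tau n\sum_{a=1}^n\mathbf 1\big(f(x+\tau z_a)\le\theta\big),$$

$$\hat\varrho(x,x')=\max\Big\{\|x-x'\|_\infty,\ \sup_{f\in\mathcal F,\,\theta\in\mathbb R}\big|\hat\psi_{f,\theta}(x)-\hat\psi_{f,\theta}(x')\big|\Big\}.$$

The supremum over $\theta$ is computed by sorting.

**Algorithm 1.**

1. Start with $\mathcal F=\emptyset$, and repeat the following for $N^4$ rounds.
   - Draw an anchor $x_0\sim\mu$. Draw $N^{42}n$ more examples, and keep each example $x$ with probability $e^{-\hat\varrho(x,x_0)/2}$. If fewer than $2n$ are kept, end the round. Otherwise call the first $2n$ of them $x_1,\dots,x_{2n}$.
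   - Draw independent augmentations $\tilde x_a,\tilde x_a'\sim\mathcal N(x_a,\tau^2I)$. Add to $\mathcal F$ a non-constant polynomial of degree at most $M$ that minimizes, to within $10^{-4}$,
$$\frac{\sum_{a\le n}(f(\tilde x_a)-f(\tilde x'_a))^2}{\sum_{a\le n}(f(\tilde x_a)-f(\tilde x_{n+a}))^2}.\tag{3.1}$$
2. Draw $N^2$ examples from $\mu$. Choose as centers a maximal subset with pairwise distances $\hat\varrho>3R$.
3. Draw $z\sim\gamma_1$. Output the classifier that assigns $x$ to the center nearest to $x+rz$ in $\hat\varrho$.

### 3.4 Proof sketch for Theorem 3.9

Up to a bounded error, $\hat\varrho$ is 1-Lipschitz in each argument, whichever polynomials have been learned. This has two consequences. First, every class stays concentrated in a $\hat\varrho$-ball of radius about $R$. Second, reweighting by $e^{-\hat\varrho/2}$ preserves both expansion and separation. Each round therefore sees a valid instance of the original problem, and errors do not accumulate.

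Suppose two classes are still close in $\hat\varrho$, and the anchor falls in one of them. Both keep a non-negligible weight, so Theorem 3.8 gives a polynomial with small loss (3.1). By expansion, any polynomial with small loss varies little within classes. One of its thresholds must then split some pair of classes near the anchor, and the corresponding smoothed pseudolabel moves that pair far apart. Distances never decrease, so this can happen at most $\binom K2$ times. Appendix B gives the full proof.

## 4 Consequences for semi-supervised learning and domain adaptation

Once the classes are recovered, very weak supervision suffices to name them. Let $G_{\rm pl}$ be a pseudolabeler, trained for example on a few labels or on a source domain. Our assumptions concern only the target distribution.

**Theorem 4.1.** Let $\eta\in(0,1]$. Suppose that the learner also has one of the following:

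- (a) a pseudolabeler with $P_i(G_{\rm pl}=i)\ge P_i(G_{\rm pl}=j)+\eta$ for all $i\ne j$;
- (b) one labeled example drawn from each class, in which case we set $\eta=1$.

Then the guarantee of Theorem 3.9 can be achieved with $\mathrm{Err}$ in place of $\mathrm{Err}_{\rm unsup}$ and with $N=d/(w\varepsilon\delta\eta)$.

In (a), the correct label need only be the most common pseudolabel in each class. The final error does not depend on $\mathrm{Err}(G_{\rm pl})$, and any expansion factor $c>1$ is allowed. The proof is in Appendix B.3.

## 5 Lower bounds

An *instance with ratio $\lambda$* consists of two equally likely classes in $\mathbb R^d$ that satisfy Assumptions 3.1 and 3.2 with $c=3/2$ and $\sigma/\ell\ge\lambda$. In this section $d$ is sufficiently large. Learners may be randomized and computationally unbounded, and all of their examples are labeled.

**Theorem 5.1.** Let $2\le\lambda\le d^{1/25}$. Every learner that uses at most $d^{c_0\log d/\log\lambda}$ examples has expected error at least $1/3$ on some instance with ratio $\lambda$.

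So the exponent in Theorem 3.9 is optimal up to a constant factor. The next result shows that the condition on $\lambda$ is optimal up to logarithmic factors.

**Theorem 5.2.** Every learner that uses at most $\exp(c_0d/\log d)$ examples has expected error at least $1/3$ on some instance with ratio $c_0/\sqrt{\log d}$. In this instance, the supports of the two classes are at distance at least $c_0\,r\sqrt{d/\log d}$.

These instances satisfy the expansion assumption of Wei et al., and they satisfy its accompanying separation assumption with zero error. The large-margin assumption in that work's finite sample bounds therefore cannot simply be dropped. Both theorems are proved in Appendix C.

## 6 Conclusion

When labels survive augmentation noise that exceeds the expansion radius by a polylogarithmic factor, arbitrary expanding classes can be learned from unlabeled data in quasi-polynomial time. When they survive only slightly less noise than that radius, nearly exponentially many labeled examples can be needed.

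Three questions remain open. We do not locate the transition between $\lambda\approx1/\sqrt{\log d}$ and $\lambda\approx\log^5d$. We treat only Gaussian augmentation, and analogues for masking and cropping would be valuable. Finally, we do not know whether gradient descent on a neural network achieves the same guarantees.

## A Proofs for the population guarantees

### A.1 Proof of Lemma 3.3

(a) Let $\phi$ be bounded and smooth. Put $f=H_{r^2}\phi$ and $o(x)=\sup_{|x'-x|\le r}|f(x')-f(x)|$. If $|x'-x|\le r$, the $\chi^2$-divergence of $\mathcal N(x',r^2I)$ from $\mathcal N(x,r^2I)$ is at most $e-1$. By Cauchy–Schwarz and (F1),

$$o(x)^2\le(e-1)\,\mathrm{Var}\,\phi(x+rZ)\le(e-1)\,r^2\,\mathbb E|\nabla\phi(x+rZ)|^2 .$$

Subtract a constant so that $f$ has median zero under $P_i$. For $t>0$, the set $\{f_+>t\}$ has mass at most $1/2$, and its neighborhood lies in $\{f_++o>t\}$. Apply expansion and integrate against $2t\,dt$. This gives $\sqrt c\,\|f_+\|\le\|f_+\|+\|o\|$ in $L^2(P_i)$. The same holds for $f_-$, so $\mathrm{Var}_{P_i}f\le2\|o\|^2/(\sqrt c-1)^2$. By the law of total variance, the Poincaré constant of $P_i*\gamma_{r^2}$ is at most

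$$r^2\Big(1+\frac{2(e-1)}{(\sqrt c-1)^2}\Big)\le\frac{25r^2}{(c-1)^2}.$$

(b) Let $\mu$ be $b$-Poincaré. Suppose that $0<\mu(S)\le1/2$ and $\mu(\mathcal N_r(S))<\frac32\mu(S)$. Take $f=(1-\mathrm{dist}(\cdot,S)/(2.5\sqrt b))_+$. It equals 1 on $S$ and vanishes on a set of mass at least $1/4$, so $\mathrm{Var}_\mu f\ge\mu(S)/4$. But $b\,\mathbb E|\nabla f|^2\le\mu(\mathcal N_r(S))/6.25<0.24\,\mu(S)$, a contradiction. ∎

### A.2 Proof of Theorem 3.6

For a distribution $\mu$ with finite moments, let $\mathcal M_\mu(\theta)=\mathbb E_\mu e^{\langle\theta,x\rangle}$, viewed as a formal power series. The *Appell polynomials* of $\mu$ are the symmetric $k$-tensors $A_k(x)$ defined by

$$\frac{e^{\langle\theta,x\rangle}}{\mathcal M_\mu(\theta)}=\sum_{k\ge0}\langle A_k(x),\theta^{\otimes k}\rangle .$$

The entries of $A_k$ have degree $k$, and $A_0=1$. Taking expectations and derivatives in the definition shows that, for $k\ge1$ and every symmetric $k$-tensor $T$,

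$$\mathbb E_\mu A_k=0,\qquad \partial_a\langle T,A_k\rangle=\langle T_a,A_{k-1}\rangle .\tag{A.1}$$

Here $T_a$ is the slice of $T$ with first index $a$, so $\sum_a|T_a|^2=|T|^2$.

Now let $\mu$ be 1-Poincaré. Induction using (A.1) gives $\|\langle T,A_k\rangle\|_{L^2(\mu)}\le|T|$. Hence, for $k\ge1$ and smooth $F\in L^2(\mu)$,

$$|\mathbb E_\mu[FA_k]|=\sup_{|T|=1}\mathrm{Cov}_\mu(F,\langle T,A_k\rangle)\le(\mathbb E_\mu|\nabla F|^2)^{1/2}.\tag{A.2}$$

The key lemma says that averaging over augmentations almost annihilates any function orthogonal to the low-degree polynomials.

**Lemma A.1.** In the setting of Theorem 3.6, let $\phi\in L^2(\mu*\gamma_s)$ be orthogonal to all polynomials of degree less than $m$. Then

$$\|H_s\phi\|_{L^2(\mu)}\le(4m/s)^{m/2}\,\|\phi\|_{L^2(\mu*\gamma_s)}.$$

*Proof.* Let $\Phi=H_s\phi$. Since $\phi$ is square-integrable under some $\mathcal N(x,sI)$, the function $\Phi$ is finite and real-analytic everywhere. Put

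$$n_j=(\mathbb E|\nabla^j\Phi(X)|^2)^{1/2},\qquad b_j=\mathbb E\,\nabla^j\Phi(X).$$

By (F3), and by the Poincaré inequality applied to each entry of $\nabla^j\Phi$,

$$n_j\le\sqrt{j!/s^j}\,\|\phi\|,\qquad n_j\le|b_j|+n_{j+1}.\tag{A.3}$$

Completing the square in the Gaussian density gives

$$\mathbb E\big[\phi(\tilde X)\,e^{\langle\theta,\tilde X\rangle-s|\theta|^2/2}\,\big|\,X\big]=\Phi(X+s\theta)\,e^{\langle\theta,X\rangle}.$$

Divide by $\mathcal M_\mu(\theta)$, take the terms of degree $i<m$ in $\theta$, and average over $X$. On the left, $\phi(\tilde X)$ is multiplied by a polynomial of degree at most $i$ in $\tilde X$, so the result is zero. Therefore

$$\sum_{l=0}^i\frac{s^{i-l}}{(i-l)!}\ \mathrm{Sym}\,\mathbb E\big[\nabla^{i-l}\Phi(X)\otimes A_l(X)\big]=0,$$

where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. The term $l=0$ equals $s^ib_i/i!$. Bound the other terms by applying (A.2) to each entry of $\nabla^{i-l}\Phi$. Since $i!/(i-l)!\le i^l$ and $i/s\le1/4$, we get

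$$|b_i|\le\sum_{l=1}^i4^{-l}\,n_{i-l+1}\qquad(0\le i<m).\tag{A.4}$$

We claim that $n_i\le2n_{i+1}$ for all $i<m$. Suppose this holds for all indices below $i$. Then $n_{i-l+1}\le2^{l-1}n_i$, so (A.4) gives $|b_i|\le n_i/2$. Now (A.3) gives $n_i\le2n_{i+1}$, which proves the claim. We conclude that $n_0\le2^mn_m\le(4m/s)^{m/2}\|\phi\|$. ∎

*Proof of Theorem 3.6.* We may assume $\mathbb E_\mu g=0$. Let $p$ be the orthogonal projection of $\mathbb E[g(X)\mid\tilde X]$ onto polynomials of degree less than $m$, and let $\phi$ be the residual. By Lemma A.1,

$$\|\phi\|^2=\mathbb E[g(X)\phi(\tilde X)]=\mathbb E[g(X)H_s\phi(X)]\le(4m/s)^{m/2}\,\|g\|\,\|\phi\|.\qquad∎$$

### A.3 Proof of Theorem 3.7

Rescale so that $b=1$. Let $J$ be uniform on $\{1,2\}$, let $X\sim\mu_J$, and put $\tilde X_s=X+\sqrt sZ$. Let $\mathrm{mmse}(s)$ be the least mean squared error of an estimate of $X$ from $\tilde X_s$. Let $\mathrm{mmse}_j(s)$ be the same quantity when $X\sim\mu_j$.

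Under $\mu_j$, the least-squares predictor of $X$ among polynomials in $\tilde X_s$ of degree less than $m$ depends only on moments of degree at most $2m$. So it is the same polynomial map $p_s$ for $j=1,2$. Each coordinate of $X$ has variance at most 1 under $\mu_j$. For $s\ge 4m$, Theorem 3.6 and the Pythagorean theorem give

$$\mathrm{mmse}(s)\le\mathbb E|X-p_s(\tilde X_s)|^2\le\tfrac12\big(\mathrm{mmse}_1(s)+\mathrm{mmse}_2(s)\big)+d\,(4m/s)^m .$$

For any input with finite second moment, $I(X;\tilde X_u)=\frac12\int_u^\infty\mathrm{mmse}(s)\,s^{-2}ds$ (Guo et al., 2005). Apply this to the mixture and to each component. Since $J\to X\to\tilde X_u$ is a Markov chain,

$$I(J;\tilde X_u)=I(X;\tilde X_u)-I(X;\tilde X_u\mid J)\le\frac d2\int_u^\infty\Big(\frac{4m}s\Big)^m\frac{ds}{s^2}\le\frac d2\Big(\frac{4m}u\Big)^m .$$

Finally, Pinsker's inequality gives $\mathrm{TV}(\mu_1*\gamma_u,\mu_2*\gamma_u)^2\le2I(J;\tilde X_u)$. ∎

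### A.4 Proof of Theorem 3.8

We argue by contradiction. If no polynomial has a large ratio of variance to mean squared gradient, then the moments of $Q_1$ and $Q_2$ are close in a suitable sense. Nearly Gaussian noise can then make them exactly equal, and Theorem 3.7 applies.

**Lemma A.2.** Suppose that $\mathrm{Var}_Qf\le B^2\mathbb E_Q|\nabla f|^2$ for all polynomials of degree at most $M$, and that $Q\ge\omega Q'$ for a distribution $Q'$. Let $A_k$ be the Appell polynomials of $Q$. Then

$$|\mathbb E_{Q'}A_k|\le(2MB\,\omega^{-1/M})^k\qquad(1\le k\le M).$$

*Proof.* Choose a power of two $q\ge2$ with $M<kq\le2M$. All norms below are under $Q$. Let $f$ have mean zero and degree at most $k$. For $p\in\{4,8,\dots,q\}$, the polynomial $f^{p/2}$ has degree at most $M$. The hypothesis and Hölder's inequality give

$$\|f\|_p^p\le\|f\|_{p/2}^p+(Bp/2)^2\,\|f\|_p^{p-2}\,\|\nabla f\|_p^2 .$$

Hence $\|f\|_p^2\le\|f\|_{p/2}^2+(Bp/2)^2\|\nabla f\|_q^2$. Summing over $p$, and using $\|f\|_2\le B\|\nabla f\|_q$, we obtain

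$$\|f\|_q^2\le(qB)^2\|\nabla f\|_q^2\le(qB)^2\sum_a\|\partial_af\|_q^2 .$$

By (A.1) and induction on the degree, $\|\langle T,A_k\rangle\|_q\le(qB)^k|T|$. Since $Q'\le Q/\omega$, it follows that $|\mathbb E_{Q'}A_k|\le\omega^{-1/q}(qB)^k$. To finish, note that $1/q<k/M$ and $q\le2M$. ∎

**Lemma A.3.** Let $e_1,\dots,e_M$ be symmetric tensors, where $e_k$ has order $k$ and $|e_k|\le D^k$. Let $\sqrt t=100MD$. There is a distribution $(1+g)\gamma_t$ with $|g|\le1/30$ whose moment generating series agrees up to degree $M$ with

$$e^{t|\theta|^2/2}\Big(1+\sum_{k=1}^M\langle e_k,\theta^{\otimes k}\rangle\Big).$$

*Proof.* All norms are under $\gamma_t$. Let $f$ be a polynomial of degree at most $M$, with Hermite components $f_k$. We first bound $\|f_k\|_1$ by a classical argument (see Eskenazis and Ivanisvili, 2020).

The Ornstein–Uhlenbeck operator $f\mapsto\sum_j\rho^jf_j$ is a contraction of $L^1$ for $|\rho|\le1$. So the polynomial $\rho\mapsto\sum_j\rho^j\,\mathbb E[f_j\,\mathrm{sign}f_k]$ is bounded by $\|f\|_1$ on $[-1,1]$. V. Markov's inequality states that a polynomial of degree at most $M$ that is bounded by 1 on $[-1,1]$ has $k$-th coefficient at most $M^k/k!$ in absolute value. Thus $\|f_k\|_1\le M^k\|f\|_1/k!$.

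Gaussian hypercontractivity gives $\|f_k\|_4\le3^{k/2}\|f_k\|_2$. By Hölder's inequality, this implies $\|f_k\|_2\le3^k\|f_k\|_1$. With (F3), we get

$$|\mathbb E_{\gamma_t}\nabla^kf|=\sqrt{k!/t^k}\,\|f_k\|_2\le(3M/\sqrt t)^k\,\|f\|_1 .$$

So the linear functional $f\mapsto\sum_{k=1}^M\langle e_k,\mathbb E_{\gamma_t}\nabla^kf\rangle$ has norm at most $\sum_{k\ge1}0.03^k<1/30$ with respect to $\|\cdot\|_1$. By Hahn–Banach, it equals $f\mapsto\mathbb E_{\gamma_t}[gf]$ for some $g$ with $|g|\le1/30$. Taking $f=1$ shows that $(1+g)\gamma_t$ is a probability measure. Taking $f=\langle\theta,x\rangle^j/j!$ for $j\le M$ gives the stated series. ∎

*Proof of Theorem 3.8.* Suppose that no such polynomial exists. Put $D=2MB\omega^{-1/M}$ and $\sqrt t=100MD$. The series $\mathcal M_{Q_j}/\mathcal M_Q$ has coefficients $\mathbb E_{Q_j}A_k$, which Lemma A.2 bounds by $D^k$. By Lemma A.3, there are distributions $W_1,W_2$ such that

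$$\mathcal M_{W_j}=e^{t|\theta|^2/2}\,\mathcal M_{Q_j}/\mathcal M_Q\quad\text{up to degree }M.$$

Each $W_j$ is within $1/60$ of $\gamma_t$ in total variation, and is $2t$-Poincaré by (F1).

It follows that $Q_1*W_2$ and $Q_2*W_1$ have the same moments up to degree $M$. Both are $3t$-Poincaré, since $B^2\le t$. Apply Theorem 3.7 with $m=M/2$ and $u_0=6Mt(100d)^{2/M}$. After convolution with $\gamma_{u_0}$, these two distributions are within $1/10$ in total variation. Replacing each $W_j$ by $\gamma_t$ gives

$$\mathrm{TV}(Q_1*\gamma_{t+u_0},\,Q_2*\gamma_{t+u_0})\le\tfrac1{10}+\tfrac1{30}<\tfrac14 .$$

Since $100^{1/M}\le10$, we have $\sqrt{t+u_0}\le5000M^{5/2}(d/\omega)^{1/M}B\le\sqrt u$. Adding noise cannot increase total variation, so this contradicts the hypothesis. ∎

## B Proofs for the algorithm

We use the normalization of Section 3.3. Thus $N$ is large, $r\le1/5$ and $\sigma=\lambda\ge\log^5N$. It follows that

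$$2\le M\le\log N,\qquad 100\le\tau\le\min\{N,\sigma/4\},\qquad K\le1/w\le N/4 .$$

The polynomials of degree at most $M$ form a space of dimension at most $N^M$. Minimizing (3.1) is a generalized eigenvalue problem in this space. So the algorithm takes $N^{O(M)}$ samples and time, as claimed.

Define the population pseudolabels $\psi_{f,\theta}(x)=\tau\Pr[f(x+\tau Z)\le\theta]$. Let $\Psi(x)$ list the coordinates of $x$ together with all $\psi_{f,\theta}(x)$ for $f\in\mathcal F$ and $\theta\in\mathbb R$. Write $\|\cdot\|$ for the supremum norm on such lists, and put $\varrho(x,x')=\|\Psi(x)-\Psi(x')\|$. By (F3), every coordinate of $\Psi$ is 1-Lipschitz.

The sets $\{z:f(x+\tau z)\le\theta\}$ are polynomial threshold sets of degree at most $M$, so they have VC dimension at most $N^M$. By uniform convergence, with probability at least $1-N^{-2}$ we have $|\hat\psi_{f,\theta}(x)-\psi_{f,\theta}(x)|\le1/2$ for all $f,\theta,x$. We fix $z_1,\dots,z_n$ with this property. Then $|\hat\varrho-\varrho|\le1$ throughout the algorithm.

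Write $\mathbb E_l$ for expectation under $\mu_l$. Put $\bar\Psi_l=\mathbb E_l\Psi$ and $\Delta_{kl}=\|\bar\Psi_k-\bar\Psi_l\|$. The distances $\Delta_{kl}$ never decrease as $\mathcal F$ grows.

### B.1 Concentration and reweighting

**Claim B.1.** If $\mathcal F$ consists of at most $N^4$ non-constant polynomials, then for every class $l$,

$$\mathbb E_l\|\Psi-\bar\Psi_l\|\le R,\qquad \mu_l(\|\Psi-\bar\Psi_l\|>R)\le N^{-4}.$$

*Proof.* For each $f$, the map $\theta\mapsto\mathbb E_l\psi_{f,\theta}$ is continuous and non-decreasing, with limits 0 and $\tau$. Choose a threshold for each integer value in $(0,\tau)$. Since $\psi_{f,\theta}(x)$ is monotone in $\theta$, its largest deviation from its mean exceeds the largest deviation at these thresholds by at most 1. So $\|\Psi-\bar\Psi_l\|$ is at most 1 plus the maximum absolute value of $d+N^4\tau$ centered 1-Lipschitz functions. By (F2), $\mathbb E_le^{\|\Psi-\bar\Psi_l\|}\le6e(d+N^4\tau)\le N^6$. Now apply Jensen's and Markov's inequalities. ∎

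Fix a round and its anchor $x_0$. Put $U=\varrho(\cdot,x_0)$ and $h=e^{-\hat\varrho(\cdot,x_0)/2}$. The kept examples have law $\nu=\sum_lp_l\nu_l$, where

$$\nu_l=\frac{h\,\mu_l}{\mathbb E_lh},\qquad p_l=\frac{w_l\,\mathbb E_lh}{\mathbb E_\mu h}.$$

Their augmentations have law $Q=\sum_lp_lQ_l$, where $Q_l=\nu_l*\gamma_{\tau^2}$.

**Claim B.2.** For every class $l$:

- (a) $\nu_l$ is 5-Poincaré;
- (b) $e^{-1/2}\le e^{\mathbb E_lU/2}\,\mathbb E_lh\le3$;
- (c) $|\mathbb E_{\nu_l}F-\mathbb E_lF|\le5$ for every 1-Lipschitz $F$.

*Proof.* The function $U$ is 1-Lipschitz, and $e^{-1/2}\le he^{U/2}\le e^{1/2}$.

Part (a) is a known perturbation argument (see Cattiaux and Guillin, 2022). Given a bounded $f$, subtract a constant so that $\mathbb E_l[fe^{-U/4}]=0$. The Poincaré inequality for $\mu_l$ gives, in $L^2(\mu_l)$,

$$\|fe^{-U/4}\|_2\le\big\||\nabla f|e^{-U/4}\big\|_2+\tfrac14\|fe^{-U/4}\|_2 .$$

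So the distribution proportional to $e^{-U/2}\mu_l$ is $\frac{16}9$-Poincaré. By (F1), $\nu_l$ has constant at most $16e/9<5$.

Jensen's inequality gives the lower bound in (b). By (F2), $\mathbb E_lh^2\le3e\cdot e^{-\mathbb E_lU}$, which gives the upper bound. These two estimates also show that $\mathbb E_l(d\nu_l/d\mu_l)^2\le3e^2<25$. Since $\mathrm{Var}_{\mu_l}F\le1$, part (c) follows from Cauchy–Schwarz. ∎

**Claim B.3.** If $\mathbb E_\mu h\ge N^{-41}$, then $\|f\|_{L^4(Q)}\le N^{8M}\|f\|_{L^2(Q)}$ for every polynomial $f$ of degree at most $M$.

*Proof.* Translate so that $x_0=0$. Since $h(x)\le e^{-\|x\|_\infty/2}$, for $t\ge N$ we have $\nu(\|x\|_\infty>t)\le N^{41}e^{-t/2}\le e^{-t/4}$. Therefore $\nu(\|x\|_\infty\le N)\ge1/2$, and $\max\{1,\|\cdot\|_\infty\}$ has norm at most $N^4$ in $L^{4M}(Q)$. Let $\|f\|_*$ be the sum of the absolute values of the monomial coefficients of $f$. Then $\|f\|_{L^4(Q)}\le N^{4M}\|f\|_*$.

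Next, fix $x$ with $\|x\|_\infty\le N$, and expand $f$ in the orthonormal Hermite basis of $\mathcal N(x,\tau^2I)$. There are at most $N^M$ terms. The absolute coefficients of $\mathrm{He}_k$ sum to at most $k!$, so each basis polynomial has $\|\cdot\|_*\le(M(N+1))^M\le N^{2M}$. Hence $\|f\|_*^2\le N^{6M}\,\mathbb Ef(x+\tau Z)^2$. Integrating over these $x$ gives $\|f\|_*\le\sqrt2N^{3M}\|f\|_{L^2(Q)}$. Combining the two bounds proves the claim. ∎

### B.2 Progress in one round

**Lemma B.4.** Suppose that $\Delta_{ij}\le6R$ for some $i\ne j$ at the start of a round. With conditional probability at least $w/4$, the round increases the number of pairs $\{k,l\}$ with $\Delta_{kl}\ge\tau/2$.

*Proof.* By Claim B.1, the anchor satisfies $\|\Psi(x_0)-\bar\Psi_i\|\le R$ with probability at least $w/2$. Fix such an anchor. Then $\mathbb E_iU\le2R$ and $\mathbb E_jU\le8R$. Since $h\le1$, Claim B.2(b) shows that $p_i$, $p_j$ and $\mathbb E_\mu h$ are all at least $\omega:=N^{-41}$.

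*Step 1: a consistent polynomial exists.* Since $r^2+\sigma^2/4\le\sigma^2$, Assumption 3.2 gives a set $S$ such that $F=H_{\sigma^2/4}\mathbf 1_S$ satisfies $\mathbb E_iF-\mathbb E_jF\ge1/2$. The function $F$ is $(2/\sigma)$-Lipschitz. With $u=\sigma^2/4-\tau^2$, Claim B.2(c) gives

$$\mathrm{TV}(Q_i*\gamma_u,Q_j*\gamma_u)\ge\tfrac12-\tfrac{20}\sigma\ge\tfrac14 .$$

Both $Q_i$ and $Q_j$ are $(5+\tau^2)$-Poincaré, and hence $B^2$-Poincaré for $B=100\tau$. By the choice of $M$, we have $(d/\omega)^{1/M}\le N^{42/M}\le\sigma^{0.042}$. Thus

$$5000M^{5/2}(d/\omega)^{1/M}B\le C(\log N)^{4.5}\sigma^{0.042}\le C\sigma^{0.942}\le\sigma/4\le\sqrt u .$$

So Theorem 3.8 applies, and gives a polynomial $f^*$. Define the population consistency loss

$$L(f)=\mathbb E_{x\sim\nu}\mathrm{Var}_Z\,f(x+\tau Z).$$

By (F1), $L(f)\le\tau^2\mathbb E_Q|\nabla f|^2$. Hence $L(f^*)<10^{-4}\,\mathrm{Var}_Qf^*$.

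*Step 2: the algorithm finds one.* The expected number of kept examples is at least $Nn$, so at least $2n$ are kept with probability at least $3/4$. Given this, $x_1,\dots,x_{2n}$ are i.i.d. from $\nu$. After division by $2n$, the numerator and denominator of (3.1) are unbiased estimates of the quadratic forms $L$ and $\mathrm{Var}_Q$.

Write both forms in an $L^2(Q)$-orthonormal basis of the mean-zero polynomials of degree at most $M$. By Claim B.3, each estimated entry has variance at most $4N^{32M}/n$. So each matrix has expected squared Frobenius error at most $4N^{-M}$. By Markov's inequality, with probability at least $3/4$ both estimates are within $10^{-4}\mathrm{Var}_Qf$ of the truth for all $f$.

The events so far have joint probability at least $w/4$, and we assume that they hold. Let $f$ be the polynomial added to $\mathcal F$. Affine changes of $f$ do not affect $\varrho$ or the distances $\Delta_{kl}$, so we may take $\mathbb E_Qf=0$ and $\mathrm{Var}_Qf=1$. Comparing with $f^*$ gives $L(f)\le5\cdot10^{-4}$.

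*Step 3: it splits two classes of non-negligible weight.* Let $m_l$ and $V_l$ be the mean and variance of $f$ under $Q_l$. Let $L_l$ be the loss $L(f)$ with $\nu_l$ in place of $\nu$. By Claim B.2(a) and (F3),

$$V_l=L_l+\mathrm{Var}_{\nu_l}(H_{\tau^2}f)\le(1+5/\tau^2)L_l\le2L_l .$$

Hence $\sum_lp_lV_l\le10^{-3}$. It follows that

$$\sum_{k,l}p_kp_l(V_k+V_l)\le0.002,\qquad\sum_{k,l}p_kp_l(m_k-m_l)^2\ge1.998 .$$

Call class $l$ *light* if $p_l<N^{-34M}$. The light classes have total weight at most $N^{-33M}$. By Cauchy–Schwarz and Claim B.3,

$$\sum_{l\text{ light}}p_lm_l^2\le N^{-33M/2}\,\|f\|_{L^4(Q)}^2\le1/N .$$

So pairs with a light member contribute at most $2\sum_{l\text{ light}}p_l(m_l^2+1)\le4/N$ to the second sum above. There are therefore classes $k,l$, neither of them light, with $(m_k-m_l)^2>100(V_k+V_l)$.

Take $\theta=(m_k+m_l)/2$. By Chebyshev's inequality, $|\mathbb E_{\nu_k}\psi_{f,\theta}-\mathbb E_{\nu_l}\psi_{f,\theta}|\ge0.96\tau$. By Claim B.2(c), after the round we have $\Delta_{kl}\ge0.96\tau-10\ge\tau/2$.

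*Step 4: this pair was not far apart before.* Since $l$ is not light, Claim B.2(b) gives $N^{-34M}\le p_l\le3N^{41}e^{-\mathbb E_lU/2}$. So at the start of the round,

$$\|\bar\Psi_l-\Psi(x_0)\|\le\mathbb E_lU\le110M\log N .$$

The same holds for $k$. Hence $\Delta_{kl}\le220M\log N<\tau/2$ at the start of the round. ∎

### B.3 Proofs of Theorems 3.9 and 4.1

*Proof of Theorem 3.9.* There are at most $K^2/2$ pairs of classes. By Lemma B.4, the expected number of rounds that start with $\min_{i\ne j}\Delta_{ij}\le6R$ is at most $2K^2/w\le N^3/32$. If this inequality holds after the last round, then it held in all $N^4$ rounds. So with probability at least $1-1/(32N)$, we end with $\Delta_{ij}>6R$ for all $i\ne j$.

By Claim B.1, with probability at least $1-2N^{-2}$, every one of the final $N^2$ examples has its features within $R$ of its class mean $\bar\Psi_l$, and every class is represented. Two such examples from the same class have $\hat\varrho\le2R+1<3R$. Two from different classes have $\hat\varrho>4R-1>3R$. So there is exactly one center per class. The same bounds show that a point whose features are within $R$ of $\bar\Psi_l$ is assigned to the center of class $l$.

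If $x\sim P_l$ and $z\sim\gamma_1$, then $x+rz\sim\mu_l$. So the error of $G$, averaged over $z$, is at most $N^{-4}$. It exceeds $\varepsilon$ with probability at most $N^{-3}$. Including the event on $z_1,\dots,z_n$, the failure probabilities sum to at most $1/N\le\delta$. ∎

*Proof of Theorem 4.1.* (a) Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon w\eta/8$ and failure probability $\delta/2$. Let $\hat{\mathcal C}_i$ be the cluster matched to class $i$. For every $j$,

$$\big|\Pr[x\in\hat{\mathcal C}_i,\ G_{\rm pl}(x)=j]-w_iP_i(G_{\rm pl}=j)\big|\le\varepsilon' .$$

So this probability is largest at $j=i$, with a gap of at least $w\eta/2$. Draw $C(w\eta)^{-2}\log(K/\delta)$ fresh unlabeled examples, and name each cluster by its most common pseudolabel. By Hoeffding's inequality, all names are correct with probability at least $1-\delta/2$.

(b) Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon w\delta/2$ and failure probability $\delta/2$. The probability that some labeled example falls in the wrong cluster is at most $\varepsilon'/w\le\delta/2$.

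In both cases the size parameter passed to Algorithm 1 is at most $N^3$, which changes only the constant $C$. ∎

## C Proofs of the lower bounds

In both constructions, the classes are images of a flat torus under a random smooth map. The map has so many independent Fourier coefficients that its values on the training set say almost nothing about its value at a test point.

### C.1 Random maps on a torus

We reuse the letter $n$ for the dimension of the torus. Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice with dual $\Lambda^*$, and let $\lambda_1$ be the length of its shortest nonzero vector. The torus $\mathbb T=\mathbb R^n/2\pi\Lambda^*$ has characters $e^{i\langle a,z\rangle}$ for $a\in\Lambda$. By Fourier expansion, its uniform distribution is $\lambda_1^{-2}$-Poincaré.

Let $p$ be a distribution on $\Lambda$ with finite support or Gaussian decay. Define a random smooth map $\Phi:\mathbb T\to\mathbb R^D$ by

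$$\Phi_b(z)=\mathrm{Re}\sum_{a\in\Lambda}\sqrt{p_a}\,\zeta_{ab}\,e^{i\langle a,z\rangle},\qquad b=1,\dots,D,$$

where the real and imaginary parts of the $\zeta_{ab}$ are i.i.d. standard Gaussians. The coordinates of $\Phi$ are independent Gaussian processes with covariance $\kappa(z-z')=\sum_ap_a\cos\langle a,z-z'\rangle$.

**Lemma C.1.** Suppose that $\mathbb E_{a\sim p}\langle a,u\rangle^2\le\beta^2$ for all unit vectors $u$, and that $\mathrm{diam}(\mathbb T)\,(\mathbb E_p|a|^4)^{1/2}\le n^3\beta$. Then with probability at least $0.95$, the map $\Phi$ is $C\beta\sqrt{D+n\log n}$-Lipschitz.

*Proof.* The Lipschitz constant is the supremum of the centered Gaussian process $\langle v,\partial_u\Phi(z)\rangle$ over $z\in\mathbb T$ and unit vectors $u,v$. Its standard deviation is at most $\beta$. Its increments have standard deviation at most

$$\beta|u-u'|+\beta|v-v'|+(\mathbb E_p|a|^4)^{1/2}\,\mathrm{dist}(z,z').$$

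So for $t\le1$, the index set has covering number at most $(C/t)^{D+n}(Cn^3/t)^n$ at scale $\beta t$. Dudley's entropy integral bounds the expected supremum by $C\beta\sqrt{D+n\log n}$. Now apply Markov's inequality. ∎

Fix a scalar $\alpha$ and a deterministic map $e$ on $\mathbb T$. Generate a labeled example by drawing $z\in\mathbb T$ and $y\in\{\pm1\}$ uniformly and independently, and setting

$$x=(e(z),\ y\,\alpha\,\Phi(z)).\tag{C.1}$$

**Lemma C.2.** Suppose that $(T+1)\sqrt{D\max_ap_a}\le1/30$. Let $\mathcal E$ be a set of maps with $\Pr[\Phi\in\mathcal E]\ge0.9$. Then every learner that uses $T$ labeled examples has expected error at least $1/3$ for some $\Phi\in\mathcal E$.

*Proof.* Let $z_0$ be the latent point of the test example, and let $z_1,\dots,z_T$ be those of the training examples. Given these points, $(\Phi(z_t))_{t=0}^T$ is Gaussian with covariance $\Sigma=(\kappa(z_s-z_t))_{s,t}\otimes I_D$. We have $\kappa(0)=1$. For $s\ne t$, Parseval's identity gives $\mathbb E\,\kappa(z_s-z_t)^2\le\sum_ap_a^2$. So $\mathbb E|\Sigma-I|\le1/30$ in Frobenius norm.

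We use the bound $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le\frac32|\Sigma-I|$ (Devroye et al., 2018). Replacing the $\Phi(z_t)$ by independent standard Gaussian vectors therefore changes the experiment by at most $0.05$ in total variation. After this replacement, the test label is independent of everything the learner sees. So the error averaged over $\Phi$ is at least $0.45$. Maps outside $\mathcal E$ account for at most $0.1$ of this. ∎

### C.2 Proof of Theorem 5.1

Set

$$\sigma=43\lambda,\qquad k=\Big\lfloor\frac{\log d}{2\log(1+2\sigma^2)}\Big\rfloor-1,\qquad n_0=\Big\lfloor \frac d{3k}\Big\rfloor,\qquad n=D=kn_0 .$$

Then $5\le k\le\log d$, $k=\Theta(\log d/\log\lambda)$, and $(1+2\sigma^2)^{k+1}\le\sqrt d$. Take $\Lambda=\mathbb Z^n$, and split the coordinates into $k$ blocks of size $n_0$. Let $p$ be uniform on the $n_0^k$ zero-one vectors with exactly one 1 in each block. In (C.1), take $e(z)=(e^{iz_j})_{j\le n}\in\mathbb C^n=\mathbb R^{2n}$, and pad with zeros to dimension $d$.

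*Expansion.* By Cauchy–Schwarz over the blocks, $\mathbb E_p\langle a,u\rangle^2\le k/n_0$ for unit $u$. Also $|a|^2=k$ and $\mathrm{diam}(\mathbb T)=\pi\sqrt n$. So Lemma C.1 applies with $\beta=k/\sqrt n$. With $\alpha=1/(Ck\sqrt{\log d})$, the map $\alpha\Phi$ is 1-Lipschitz with probability at least $0.95$. Both classes are then 2-Poincaré. By Lemma 3.3(b), they expand with $\ell=30\sqrt2<43$.

*Separation.* An augmented example has parts $v=e(z)+\sigma Z_1\in\mathbb C^n$ and $v'=y\alpha\Phi(z)+\sigma Z_2\in\mathbb R^n$. Define

$$\tilde\Phi_b(v)=\mathrm{Re}\sum_a\sqrt{p_a}\,\zeta_{ab}\prod_jv_j^{a_j},\qquad S=\frac1{\alpha n}\sum_{b=1}^nv'_b\,\tilde\Phi_b(v),$$

$$\mathcal K(v,u)=\prod_{\text{blocks }I}\frac1{n_0}\sum_{j\in I}v_j\bar u_j .$$

We have $\Phi=\tilde\Phi\circ e$, and the process $\tilde\Phi_b$ has covariance $\mathrm{Re}\,\mathcal K$. Given $y,z,v$, the statistic $S$ is an average of $n$ i.i.d. products of two jointly Gaussian variables. Each product has mean $y\,\mathrm{Re}\,\mathcal K(v,e(z))$ and second moment at most $3(1+\sigma^2/\alpha^2)\mathcal K(v,v)$. Since the blocks are independent,

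$$\mathbb E\,\mathcal K(v,v)=(1+2\sigma^2)^k,\qquad\mathbb E|\mathcal K(v,e(z))-1|^2=(1+2\sigma^2/n_0)^k-1 .$$

Therefore

$$\mathbb E(S-y)^2\le\frac{3(1+2\sigma^2)^{k+1}}{\alpha^2n}+(1+2\sigma^2/n_0)^k-1\le d^{-1/3}.$$

By Markov's inequality, with probability at least $0.95$ over $\Phi$, the sign of $S$ predicts $y$ with error at most $1/4$. Assumption 3.2 then holds.

So with probability at least $0.9$ we have an instance with ratio $\lambda$. Finally, $\max_ap_a=n_0^{-k}\le d^{-0.9k}$. Since $k\ge5$, Lemma C.2 applies for every $T\le d^{k/4}$. ∎

### C.3 Proof of Theorem 5.2

Let $D=d$ and $n=\lfloor d/(50\log d)\rfloor$. In (C.1), omit $e$ and take $\alpha=1$, so that the classes are the laws of $\pm\Phi(z)$.

By the Minkowski–Hlawka theorem, there is a lattice $\Lambda$ of covolume 1 with $\lambda_1\ge c_0\sqrt n$. The covering radius of $\Lambda^*$ is at most $n/(2\lambda_1)$ (Banaszczyk, 1993), so $\mathrm{diam}(\mathbb T)\le C\sqrt n$. Let $p_a\propto e^{-|a|^2/2}$. Poisson summation gives

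$$\sum_{a\in\Lambda}e^{-|a-v|^2/2}=(2\pi)^{n/2}\sum_{b\in\Lambda^*}e^{-2\pi^2|b|^2}\cos(2\pi\langle b,v\rangle).$$

This sum is largest at $v=0$, where it is at least $(2\pi)^{n/2}$. Hence

$$\max_ap_a\le(2\pi)^{-n/2},\qquad\mathbb E_p\,e^{\langle v,a\rangle}\le e^{|v|^2/2}.$$

Poisson summation also shows that $\kappa(z)$ is a positive multiple of $\sum_{b\in\Lambda^*}e^{-|z-2\pi b|^2/2}$, so $\kappa\ge0$.

*Expansion.* The subgaussian bound allows $\beta=1$ in Lemma C.1, and gives $\mathbb E_p|a|^4\le Cn^2$. So $\Phi$ is $C\sqrt d$-Lipschitz with probability at least $0.95$. Both classes then have Poincaré constant at most $Cd/n\le C\log d$. By Lemma 3.3(b), they expand with $r,\ell\le C\sqrt{\log d}$.

*Separation.* Take a net of $\mathbb T$ whose mesh is a small absolute constant. On the Lipschitz event, moving a point to the net changes $\Phi$ by at most $\sqrt d/4$. The net can be chosen with at most $(C\sqrt n)^n\le n^n$ points.

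For net points $z,z'$, the vector $\Phi(z)+\Phi(z')$ has i.i.d. Gaussian coordinates of variance $2+2\kappa(z-z')\ge2$. Its norm is below $\sqrt d$ with probability at most $\Pr[\chi_d^2\le d/2]\le e^{-d/16}$. There are at most $n^{2n}\le e^{d/25}$ pairs. By a union bound, with probability at least $0.9$ the Lipschitz event holds and the two supports are at distance at least $\sqrt d/2$.

Take $\sigma=1/5$. Then $|\sigma Z|<\sqrt d/4$ with probability $1-o(1)$, so Assumption 3.2 holds. We obtain an instance with ratio $c_0/\sqrt{\log d}$ whose supports are at distance at least $c_0r\sqrt{d/\log d}$. Since $2\pi>e$, Lemma C.2 applies for every $T\le e^{n/4}$. ∎
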